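# INFORMATION CONSTRAINTS AND $\mathscr L^1$-MULTIPLIERS IN CONVEX STOCHASTIC PROGRAMS WITHOUT PERFECT RECALL

Claude

*Autonomous unpublished manuscript*

The Rockafellar–Wets theorem on multipliers for nonanticipativity is extended to convex stochastic programs whose finitely many decisions rest on arbitrary, not necessarily nested, information. Summable multipliers are shown to exist if the program is strictly feasible, its value is finite, and each decision maker knows which choices the earlier decisions leave open. When the constraint sets are closed and uniformly bounded and the cost has a summable bound, strict feasibility can be dropped: multipliers then exist in a weighted $\mathscr L^1$ sense and obey an estimate whose constant is best possible. When the constraint set is a nonrandom convex body, the knowledge condition is proved necessary and sufficient for multipliers to exist for all such costs and all information structures with prescribed inclusions.

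## 1. Introduction

The problems treated here arise from the following situation. Chance selects a state $\xi$, and $N$ decisions $x_k\in\mathbf R^{n_k}$ are made, each on the basis of its own partial knowledge of $\xi$. A later decision need not have access to the information behind an earlier one, as happens when the decisions belong to different members of a team [2]. Two suppliers, for example, may each observe a local market, while a plant served by both observes the two markets. A cost $f(\xi,x)$, convex in $x=(x_1,\dots,x_N)\in\mathbf R^n$, is incurred, and its expectation is to be minimized. Constraints are expressed by infinite costs, so that the acceptable decisions form the set

$$D(\xi)=\{x\mid f(\xi,x)<+\infty\}.\tag{1.1}$$

We look for prices $p(\xi)$ such that an optimal decision rule minimizes $f(\xi,x)-x\cdot p(\xi)$ state by state, while each $p_k$ has mean zero given the information behind $x_k$. Rockafellar and Wets [1, Theorem 2] obtained summable prices under four hypotheses: information increases with $k$, the data satisfy certain bounds, $D$ is nonanticipative, and the program is strictly feasible.

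Our main purpose is to remove the first hypothesis. Nonanticipativity of $D$ is given a meaning for arbitrary information: the set of choices left open to $x_k$ by the earlier decisions must be known when $x_k$ is chosen. The cost may still couple all the decisions and depend on all of $\xi$. The results are as follows.

* Under a general form of this condition, a strictly feasible program with finite value has summable prices (Theorem 2). This contains the theorem of [1].
* If the bounds of [1] are kept, strict feasibility may be dropped too, provided prices are measured by the width of $D(\xi)$ in their direction. We find the best constant in the resulting estimate (Theorem 3).
* For every nonrandom convex body $D$, the condition is necessary if prices are to exist for all costs and all information structures with prescribed inclusions (Theorem 4). For independent uniform observations and decisions of dimension at least two, we also determine which patterns of nonrandom convex constraints always admit prices (Theorem 5).

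For increasing information, compactness was dispensed with by Flåm [3]. The closest general results are those of Pennanen and Perkkiö, who weaken the recourse hypothesis, replace strict feasibility by relative continuity with a further regularity condition [4], and allow Fréchet spaces of strategies [5]. Their reduction conditions the first $k$ decisions simultaneously on the $k$th field, which requires nested information. We condition one decision at a time and linearize the cost anew after each step. Theorem 2 includes the full-dimensional case of [4, Theorem 2]; we do not recover the relative version or the Fréchet space setting.

Outside the multistage model, Evstigneev and Taksar [6] construct summable multipliers for explicit linear constraints on random fields over directed graphs, and Evstigneev, Vanaei and Zhitlukhin [7] apply the approach of [1] to informational and material constraints in teams. Our condition is an analogue, for constraints, of the partial nestedness of Ho and Chu [8]. We know of no earlier multiplier theorem under this condition, nor of the sharp estimate or the converses.

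## 2. Formulation

A. *The information.* Let $(\Xi,\mathscr F,\sigma)$ be a complete probability space and $\mathscr F_1,\dots,\mathscr F_N$ sub-$\sigma$-fields containing the null sets. No inclusion or independence among them is assumed. We write $\mathbf E_k$ for conditional expectation given $\mathscr F_k$, $B$ for the closed unit ball, and $x^k=P_kx=(x_1,\dots,x_k)$. Relations between random objects hold almost surely, and the argument $\xi$ is often omitted. The measurability rules of [9, Chapter 14] are used without comment.

B. *Admissible rules and multipliers.* A function $x^k$ is *admissible* if $x_j$ is $\mathscr F_j$-measurable for all $j\le k$. The admissible elements of $\mathscr L^\infty_n$ form a subspace $\mathcal N_\infty$. Its annihilator for the pairing $\langle x,p\rangle=\mathbf E\{x\cdot p\}$ is

$$\mathcal M_1=\{p\in\mathscr L^1_n\mid \mathbf E_kp_k=0,\ k=1,\dots,N\}.\tag{2.1}$$

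When the fields increase, this is the space of $\mathscr L^1$-martingales of [1].

C. *The objective function.* Let $f$ be a proper normal convex integrand. Put $I_f(z)=\mathbf E\{f(\xi,z(\xi))\}$, with the value $+\infty$ unless the positive part is summable. Set

$$\mathscr D=\mathscr D_0=\{z\in\mathscr L^\infty_n\mid I_f(z)<+\infty\},\qquad \mathscr D_k=\{z\in\mathscr D\mid z^k\text{ is admissible}\}.$$

The elements of $\mathscr D_N$ are the *feasible* rules.

We speak of the *bounded case* when, as in [1], the sets $D(\xi)$ are closed and uniformly bounded and $|f(\xi,x)|\le\mu(\xi)$ on $D(\xi)$ for a summable $\mu$. Then $\mathscr D$ is the set of measurable selections of $D$.

D. *Nonanticipative feasibility.* The general form of our hypothesis is:

(R) *For each $k$ and each $z\in\mathscr D_{k-1}$ there is $z'\in\mathscr D$ with $P_kz'=(z_1,\dots,z_{k-1},\mathbf E_kz_k)$.*

For increasing fields, (R) is implied by Assumption 1 of [4].

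In the bounded case there is a geometric form. For $x^{k-1}\in P_{k-1}D(\xi)$ consider the nonempty compact convex *section*

$$D_k(\xi,x^{k-1})=\{x_k\mid (x^{k-1},x_k)\in P_kD(\xi)\},\tag{2.2}$$

where $D_1=P_1D$. We call $D$ *nonanticipative* if $\xi\mapsto D_k(\xi,x^{k-1}(\xi))$ is $\mathscr F_k$-measurable for each $k$ and each admissible selection $x^{k-1}$ of $P_{k-1}D$.

This holds if the fields increase and $P_kD$ is $\mathscr F_k$-measurable, which is the situation of [1]. It also holds for a network of closed convex constraints in which the $k$th constraint is $\mathscr F_k$-measurable, involves only $x_k$ and decisions $x_j$ with $j<k$ and $\mathscr F_j\subset\mathscr F_k$, and can be met whenever the preceding constraints have been met.

The centroid of a compact convex set, taken in its affine hull, is a Borel function of the set. A measurable selection of $P_kD$ can therefore be *continued by centroids* of the successive sections to a measurable selection of $D$. If $D$ is nonanticipative and the given selection is admissible, the continuation is feasible. Starting from $k=0$ gives a feasible rule $c$, which we call the *central rule*.

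Nonanticipativity implies (R). Indeed, for $z\in\mathscr D_{k-1}$ the function $z_k$ takes its values in the $\mathscr F_k$-measurable compact convex set $D_k(z^{k-1})$. Hence so does $\mathbf E_kz_k$, and we may continue by centroids.

A *precedence relation* is a transitive relation $\prec$ on $\{1,\dots,N\}$ such that $j\prec k$ implies $j<k$. We say that $D$ *respects* $\prec$ if each section (2.2) depends on $x^{k-1}$ only through the $x_j$ with $j\prec k$. Every $D$ respects $<$. Define

$$\kappa=\max_{k_1\prec\dots\prec k_r}\ (n_{k_1}+1)\cdots(n_{k_r}+1),\tag{2.3}$$

where chains with one element are allowed.

E. *The stochastic program and its dual.* These are

$$\mathrm P\qquad\text{find}\quad\inf I_f\quad\text{on }\mathcal N_\infty,$$

$$\mathrm P^*\qquad\text{find}\quad\sup -I_{f^*}\quad\text{on }\mathcal M_1,$$

where $f^*(\xi,\cdot)$ is the conjugate of $f(\xi,\cdot)$. Fenchel's inequality gives $I_f(x)\ge-I_{f^*}(p)$ for feasible $x$ and $p\in\mathcal M_1$. The two sides are finite and equal exactly when $I_f(x)$ is finite and $p(\xi)\in\partial f(\xi,x(\xi))$ almost surely.

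We call P *strictly feasible* if $I_f$ is bounded above on an $\mathscr L^\infty_n$-neighborhood of some $\tilde x\in\mathcal N_\infty$. In the bounded case this means that $\tilde x+\varepsilon B\subset D$ for some $\varepsilon>0$.

In the bounded case a feasible program is solvable. The feasible rules form a bounded closed convex subset of $\mathscr L^2_n$, on which $I_f$ is convex and, by Fatou's lemma, lower semicontinuous.

## 3. The central rule

Throughout this section we are in the bounded case and $D$ is nonanticipative. We show that the central rule lies well inside $D$, and use it to pass to a strictly feasible program.

**Lemma 1.** *If $D$ respects $\prec$, then*

$$c+\kappa^{-1}(D-D)\subset D.\tag{3.1}$$

**Proof.** Fix $\xi$ and let $Q_k=\{j\mid j\prec k\}\cup\{k\}$.

We first note a gluing property. Let $Q$ be a set of indices containing $Q_k$ for each $k\in Q$. If, for each $k\in Q$, a vector $x$ agrees on $Q_k$ with some point of $D$, then it agrees on all of $Q$ with a point $z\in D$. To construct $z$, take successively $z_k=x_k$ for $k\in Q$ and any $z_k\in D_k(z^{k-1})$ otherwise. The first choice lies in $D_k(z^{k-1})$ because this section depends only on the components $j\prec k$.

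Let $\kappa_k$ be the maximum in (2.3) over chains ending at $k$, and fix $v\in D$. We prove by induction on $k$ that for every $\theta\ge\kappa_k$ there is $w\in D$ with

$$c=\theta^{-1}v+(1-\theta^{-1})w\quad\text{on }Q_k.\tag{3.2}$$

Since $c\in D$ and $D$ is convex, it suffices to treat $\theta=\kappa_k$.

Put $\tau=\max\{1,\kappa_j\mid j\prec k\}$, so that $\kappa_k=\tau(n_k+1)$. There is $w'\in D$ such that $z=\tau^{-1}v+(1-\tau^{-1})w'$ agrees with $c$ in all components $j\prec k$. This is trivial if there are none. Otherwise, apply the induction hypothesis and the gluing property to $(\tau c-v)/(\tau-1)$.

It follows that $z_k\in D_k(c^{k-1})$. By Minkowski's classical inequality [10], a compact convex set $K\subset\mathbf R^m$ with centroid $b$ contains $b-(K-b)/m$. Thus $c_k=(z_k+n_kz'_k)/(n_k+1)$ for some $z'_k\in D_k(c^{k-1})$. Extend $(c^{k-1},z'_k)$ to $z'\in D$. On $Q_k$ we have $c=(z+n_kz')/(n_k+1)$, a convex combination of $v,w',z'$ in which $v$ has weight $1/\kappa_k$. This proves (3.2).

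Taking $\theta=\kappa$ and gluing once more, we get $c=\kappa^{-1}v+(1-\kappa^{-1})w$ in all components, with $w\in D$. For $u\in D$, therefore,

$$c+\kappa^{-1}(u-v)=\kappa^{-1}u+(1-\kappa^{-1})w\in D.\qquad\square$$

Each decision can be split into its scalar coordinates, all with the same field. This leaves $\mathcal N_\infty$ and $\mathcal M_1$ unchanged. It preserves nonanticipativity, since the new sections arise from the old ones by projection and by fixing $\mathscr F_k$-measurable coordinates.

For the rest of the section we assume this has been done. Thus $N=n$, the sections are intervals, and $c$ is the rule of successive midpoints. Lemma 1 gives

$$c+\lambda(D-D)\subset D,\qquad\lambda=2^{-n}.\tag{3.3}$$

Let $\ell_k$ be the length of $D_k(c^{k-1})$, an $\mathscr F_k$-measurable function. Let $c+d_{(j)}$ be the feasible rule obtained by continuing $(c^{j-1},c_j+\ell_j/2)$ by centroids.

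The next lemma gives an affine prediction of $x_k$ from the earlier decisions. Its value along a feasible rule is $\mathscr F_k$-measurable, although those decisions need not be. The proof uses iterated directional derivatives, as in Nesterov's lexicographic differentiation [11].

**Lemma 2.** *There are measurable $g_k:\Xi\to\mathbf R^{k-1}$ such that the affine functions*

$$e_k(x)=x_k-c_k-g_k\cdot(x^{k-1}-c^{k-1})$$

*satisfy $|e_k|\le2^{n-1}\ell_k$ on $D$, and $e_k(y)$ is $\mathscr F_k$-measurable for every feasible $y$.*

**Proof.** Let $L(\xi)$ be the span of $D(\xi)-D(\xi)$. By (3.3), $c$ lies in the relative interior of $D$. The vectors $d_{(j)}$ span $L$. Indeed, if the first nonzero coordinate of $v\in L$ is the $j$th, then $\ell_j>0$, and subtracting a multiple of $d_{(j)}$ removes that coordinate.

Let $V$ be the real linear span of the functions $y-c$ with $y$ feasible. By (3.3) and convexity, for each $d\in V$ the rule $c+td$ is feasible for all sufficiently small constants $t$.

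Fix $k$, and let $a(x)=\min D_k(x^{k-1})$, a finite convex function on $D$. For $v\in L$ and $j=1,\dots,n$ define

$$h_0(v)=\lim_{m\to\infty}m\,[a(c+v/m)-a(c)],$$

$$h_j(v)=\lim_{m\to\infty}[h_{j-1}(md_{(j)}+v)-h_{j-1}(md_{(j)})].$$

These are directional derivatives of convex functions at relative interior points, hence finite and sublinear. Moreover $h_j\le h_{j-1}$ and $h_j(-d_{(j)})=-h_j(d_{(j)})$. Consequently $h_n(d_{(j)})+h_n(-d_{(j)})=0$ for every $j$. A sublinear function with this property on a spanning set is linear.

Since $h_n\le h_0$, the linear function $h_n$ vanishes when $v^{k-1}=0$. Thus $h_n(v)=g_k\cdot v^{k-1}$ on $L$, where $g_k$ is the solution of least norm of the equations $g\cdot P_{k-1}d_{(j)}=h_n(d_{(j)})$, $j=1,\dots,n$.

For $d\in V$, nonanticipativity makes $h_0(d)$ a limit of $\mathscr F_k$-measurable functions. As $V$ is a linear space containing the $d_{(j)}$, it follows successively that $h_1(d),\dots,h_n(d)$ are $\mathscr F_k$-measurable for all $d\in V$. This proves the measurability of $g_k$ and the assertion about $e_k(y)$.

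Finally, for $x\in D$ we have $x_k\ge a(x)\ge a(c)+h_n(x-c)$, that is, $e_k(x)\ge-\ell_k/2$. Applying this to $c+\lambda(c-x)\in D$ gives $e_k(x)\le\ell_k/(2\lambda)$. $\square$

**Theorem 1.** *In the bounded case with scalar decisions and $D$ nonanticipative, there are affine maps $G(\xi,\cdot)$ and $S(\xi,\cdot)$ of $\mathbf R^n$ with measurable coefficients, and a measurable compact convex valued multifunction $D'$, such that:*

(i) *$D'$ is nonanticipative, uniformly bounded, and contains a fixed ball about $0$;*

(ii) *$S$ maps $D$ into $D'$, $G$ maps $D'$ into $D$, and both take admissible selections to admissible selections;*

(iii) *for $u\in D'$ and $x\in D$, the point $u+S(x)-S(G(u))$ lies in $D'$ and is mapped to $x$ by $G$.*

**Proof.** Let $J(\xi)=\{k\mid\ell_k(\xi)>0\}$. Put $S_k(x)=e_k(x)/\ell_k$ for $k\in J$ and $S_k(x)=0$ otherwise. Define $x=G(u)$ recursively by

$$x_k=m_k+\ell_ku_k,\qquad m_k=c_k+g_k\cdot(x^{k-1}-c^{k-1}),\tag{3.4}$$

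and set

$$D'=\{u\mid G(u)\in D,\ |u_k|\le1\text{ for }k\notin J\}.$$

By Lemma 2, $e_k=0$ on $D$ when $k\notin J$, so $G(S(x))=x$ on $D$. The map $G$ ignores the coordinates outside $J$, and $S(G(u))$ is $u$ with those coordinates replaced by zero. These facts give (iii), the inclusions in (ii), and the bound $|u_k|\le2^{n-1}$ on $D'$.

By (3.3), $S(D)$ contains the vectors $\pm\lambda S(c+d_{(j)})$. The vectors $S(c+d_{(j)})$, $j\in J$, form a triangular matrix on $\mathbf R^J$ with diagonal entries $1/2$ and all entries bounded by $2^{n-1}$. Its inverse is bounded in terms of $n$ alone. Hence $S(D)$ contains a ball of fixed radius about $0$ in $\mathbf R^J$, and $D'$ contains one in $\mathbf R^n$.

Lemma 2 shows that $S$ preserves admissibility. For $G$, let $u^{k-1}$ be an admissible selection of $P_{k-1}D'$, and suppose inductively that the corresponding selection $x^{k-1}$ of $P_{k-1}D$ is admissible. Continue it to a feasible rule $y$. Then $m_k=y_k-e_k(y)$ is $\mathscr F_k$-measurable. By (3.4), $x_k$ is $\mathscr F_k$-measurable whenever $u_k$ is, which completes the induction.

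The section of $D'$ over $u^{k-1}$ equals $\ell_k^{-1}(D_k(x^{k-1})-m_k)$ where $\ell_k>0$, and $[-1,1]$ elsewhere. It is therefore $\mathscr F_k$-measurable, so $D'$ is nonanticipative. $\square$

## 4. Duality results

We return to a general integrand and decisions of any dimension. Without nested information the value functions of [1] are unavailable, and affine minorants take their place.

We use the Yosida–Hewitt theorem [12]: each $w\in(\mathscr L^\infty_n)^*$ decomposes uniquely, component by component, as $w=\langle\cdot,q\rangle+w_s$ with $q\in\mathscr L^1_n$ and $w_s$ singular. Singularity means that there are sets $A_i$ with $\sigma(A_i)\to0$ such that $w_s(z)=w_s(1_{A_i}z)$ for all $z$ and $i$. The splicing argument below goes back to Rockafellar [13]; see also [4].

**Lemma 3.** *Let P be strictly feasible, and let $g$ be either $f$ or a linear integrand with summable coefficients. Suppose that $I_g\ge\gamma$ on $\mathscr D_k$, where $\gamma\in\mathbf R$. Then there are $\delta\in\mathbf R$ and $q\in\mathscr L^1_n$, with $q_j=0$ for $j>k$, such that*

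$$I_g\ge\delta+\langle\cdot,q\rangle\ \text{ on }\mathscr D,\qquad \delta+\langle\cdot,q\rangle\ge\gamma\ \text{ on }\mathscr D_k.\tag{4.1}$$

**Proof.** Consider the convex functional equal to $I_g$ on $\mathscr D$ and to $+\infty$ elsewhere. It is bounded above near the strictly feasible rule $\tilde x$ and finite at $\tilde x$. Hence it is proper and continuous at $\tilde x$.

It is at least $\gamma$ on the subspace $\mathscr W=\{z\in\mathscr L^\infty_n\mid z^k\text{ admissible}\}$, which contains $\tilde x$. Separating its epigraph from $\mathscr W\times\{\gamma\}$ gives $w\in(\mathscr L^\infty_n)^*$ with

$$w=0\ \text{ on }\mathscr W,\qquad I_g\ge\gamma+w\ \text{ on }\mathscr D.$$

Write $w=\langle\cdot,q\rangle+w_s$. The components beyond $k$ are unrestricted in $\mathscr W$, so $q_j=0$ for $j>k$.

For $z,y\in\mathscr D$, the function equal to $y$ on $A_i$ and to $z$ elsewhere belongs to $\mathscr D$. Apply the last inequality to it and let $i\to\infty$. Since $g(\cdot,z)$ and $g(\cdot,y)$ are summable, we obtain

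$$I_g(z)\ge\gamma+\langle z,q\rangle+w_s(y).$$

Thus $\delta=\gamma+\sup_{\mathscr D}w_s$ is finite and satisfies the first inequality in (4.1). For $y\in\mathscr D_k$ we have $\delta+\langle y,q\rangle\ge\gamma+w(y)=\gamma$. $\square$

**Theorem 2.** *Let the fields $\mathscr F_1,\dots,\mathscr F_N$ be arbitrary and $f$ a proper normal convex integrand. Suppose that P is strictly feasible, that $\inf\mathrm P$ is finite, and that* (R) *holds. Then $\mathrm P^*$ is solvable and*

$$\inf\mathrm P=\max\mathrm P^*.\tag{4.2}$$

**Proof.** We prove the following by induction on $k$: if $g$ is as in Lemma 3 and $I_g\ge\gamma$ on $\mathscr D_k$, then there is $p\in\mathcal M_1$ with

$$I_g-\langle\cdot,p\rangle\ge\gamma\quad\text{on }\mathscr D.\tag{4.3}$$

For $k=0$ take $p=0$.

Let $k\ge1$, and take $\delta$ and $q$ from Lemma 3. Let $r\in\mathcal M_1$ have $k$th component $q_k-\mathbf E_kq_k$ and all other components zero. Given $z\in\mathscr D_{k-1}$, choose $z'$ as in (R). Then $z'\in\mathscr D_k$, and since $q_j=0$ for $j>k$,

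$$\langle z,q-r\rangle=\sum_{j<k}\mathbf E\{z_j\cdot q_j\}+\mathbf E\{z_k\cdot\mathbf E_kq_k\}=\langle z',q\rangle\ge\gamma-\delta.$$

The induction hypothesis applies to the linear integrand with coefficient $q-r$. It gives $p'\in\mathcal M_1$ with $\langle\cdot,q-r-p'\rangle\ge\gamma-\delta$ on $\mathscr D$. Together with (4.1), this yields (4.3) for $p=r+p'$.

Now take $k=N$, $g=f$ and $\gamma=\inf\mathrm P$. By the interchange of integration and minimization [9, Theorem 14.60],

$$-I_{f^*}(p)=\inf_{z\in\mathscr L^\infty_n}\{I_f(z)-\langle z,p\rangle\}\ge\inf\mathrm P.$$

The opposite inequality was noted in Section 2.E. $\square$

**Corollary.** *In the bounded case, let $D$ be nonanticipative and P strictly feasible, the fields being arbitrary. Then $\min\mathrm P=\max\mathrm P^*$. A rule $\bar x\in\mathcal N_\infty$ is optimal if and only if, for some $\bar p\in\mathcal M_1$, the point $\bar x(\xi)$ almost surely minimizes $f(\xi,x)-x\cdot\bar p(\xi)$ over $\mathbf R^n$.*

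This follows from Theorem 2 and Sections 2.D and 2.E. The case of increasing fields gives [1, Theorem 2].

Without strict feasibility, summable prices may fail to exist. Take $N=1$, $D=[-\rho,\rho]$ and $f=\eta x/\rho$ on $D$. Here $0<\rho\le1$ is $\mathscr F_1$-measurable with $\mathbf E\{1/\rho\}=\infty$, and $\eta$ is a fair sign independent of $\mathscr F_1$. The rule $0$ is optimal, and the only subgradient there is $\eta/\rho$.

In the bounded case we therefore call a measurable $p$ a *price system* if $p\in\partial f(\bar x)$ for every optimal $\bar x$, and $p\cdot(y-y')$ is summable with mean zero for all feasible $y,y'$. A solution of $\mathrm P^*$ satisfying (4.2) is a price system. Put

$$\operatorname{wid}(\xi,p)=\max_{u,v\in D(\xi)}p\cdot(u-v),\qquad \omega(\xi)=\sup_{D(\xi)}f(\xi,\cdot)-\inf_{D(\xi)}f(\xi,\cdot)\le2\mu(\xi).$$

**Theorem 3.** *In the bounded case, with arbitrary fields, let $D$ be nonanticipative and respect $\prec$. Then P is solvable and has a price system. Every price system satisfies*

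$$\mathbf E\{\operatorname{wid}(\xi,p(\xi))\}\le\kappa\,\mathbf E\{\omega\}.\tag{4.4}$$

*For each precedence relation and each choice of dimensions, $\kappa$ is the smallest constant valid for all such programs.*

*If, for a constant $r>0$, almost every $D(\xi)$ contains a ball of radius $r$, with no restriction on its center, then every price system belongs to $\mathcal M_1$ and solves $\mathrm P^*$. In that case $\min\mathrm P=\max\mathrm P^*$ and $\mathbf E|p|\le\kappa\,\mathbf E\{\omega\}/(2r)$.*

**Proof.** *Existence.* Split the decisions into scalars and apply Theorem 1. Define $f'(u)=f(G(u))$ on $D'$ and $f'=+\infty$ elsewhere. The Corollary gives an admissible selection $\bar u$ of $D'$ and $p'\in\mathcal M_1$ with $p'\in\partial f'(\bar u)$.

Put $\bar x=G(\bar u)$, a feasible rule, and let $\bar p$ be the image of $p'$ under the transpose of the linear part of $S$. By Theorem 1(iii), for all $x\in D$,

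$$f(x)-f(\bar x)\ge p'\cdot(S(x)-S(\bar x))=\bar p\cdot(x-\bar x).\tag{4.5}$$

For feasible $y,y'$ we have $S(y)-S(y')\in\mathcal N_\infty$, so $\bar p\cdot(y-y')$ is summable with mean zero. Taking expectations in (4.5) shows that $\bar x$ is optimal, and that equality holds in (4.5) along every optimal rule. Hence $\bar p$ is a subgradient along every optimal rule.

*The estimate.* Return to the original blocks and their central rule $c$. Let $p$ be any price system and $u,v\in D$. By Lemma 1, $x=c+\kappa^{-1}(u-v)$ lies in $D$, so $p\cdot(x-\bar x)\le\omega$. Therefore

$$\kappa^{-1}\operatorname{wid}(p)\le\omega+p\cdot(\bar x-c).$$

The last term has mean zero, which gives (4.4).

If $D$ contains a ball of radius $r$, then $\operatorname{wid}(p)\ge2r|p|$, and the bound on $\mathbf E|p|$ follows. Lemma 1 also gives $c+(2r/\kappa)B\subset D$. So $c+u$ is feasible for all small $u\in\mathcal N_\infty$, whence $p\in\mathcal M_1$. By Section 2.E, $p$ solves $\mathrm P^*$ and the two values agree.

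*Sharpness.* Choose a chain $k_1\prec\dots\prec k_s$ attaining (2.3), and confine the other decisions to fixed cubes. Let $\eta_1,\dots,\eta_s$ be independent, with $\eta_i$ uniform on $\{0,\dots,n_{k_i}\}$. Let $\mathscr F_k$ be generated by the $\eta_i$ with $k_i<k$.

Start with the mass $M_0=1$. Decision $k_i$ divides $M_{i-1}$ into $n_{k_i}+1$ nonnegative parts: its coordinates, and the remainder, which is numbered $0$. Let $M_i$ be the part numbered $\eta_i$. These constraints define a nonanticipative $D$ respecting $\prec$. The function $M_s$ is affine in $x$ and has range $[0,1]$ on $D$. Successive conditioning gives $\mathbf E\{M_s\}=1/\kappa$ for every feasible rule.

For $0<\theta<1$ take $f=\max\{0,1-\theta\kappa M_s\}$ on $D$, so that $\omega\le1$. Every feasible rule costs at least $1-\theta$. The central rule has $M_s=1/\kappa$ and attains this value. It lies in the interior of $D$, and $f$ is differentiable there. The only price system is therefore $-\theta\kappa\nabla M_s$, whose width is $\theta\kappa$. Let $\theta\uparrow1$. $\square$

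## 5. Necessity of nonanticipativity

When information increases, a nonrandom constraint set is automatically nonanticipative. In general it is not, and then the hypothesis is exactly what is needed, in the following sense.

**Theorem 4.** *Let $C\subset\mathbf R^n$ be compact and convex with nonempty interior, and let $\prec$ be a precedence relation. Consider all probability spaces and fields such that $\mathscr F_j\subset\mathscr F_k$ whenever $j\prec k$. The following are equivalent:*

(a) *for all such fields and all $f$ in the bounded case with $D\equiv C$, $\mathrm P^*$ is solvable and $\min\mathrm P=\max\mathrm P^*$;*

(b) *$C$ respects $\prec$;*

(c) *$D\equiv C$ is nonanticipative for all such fields.*

*If they fail, then for some such fields a linear cost on $C$ with bounded coefficients has no price system at all.*

**Proof.** Under (b), the $k$th section is a multifunction with compact graph of the variables $x_j$, $j\prec k$. Along an admissible rule these variables are $\mathscr F_k$-measurable, so (c) holds. Theorem 3 shows that (c) implies (a).

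Suppose that (b) fails for the $k$th section. We shall force the multiplier onto a null diagonal, a mechanism akin to counterexamples in transport duality [14]. Put

$$K=P_kC,\qquad U=\{j\mid j\prec k\},\qquad W=\{1,\dots,k-1\}\setminus U.$$

The body $K$ is the intersection of its supporting half-spaces at boundary points where the outer unit normal $\nu$ is unique [15, Theorem 18.8]. Half-spaces with $\nu_k=0$ do not restrict a section. If all the others had $\nu_W=0$, the sections would depend on $x_U$ alone. Hence there is a boundary point $z$ with a unique normal $\nu$ for which $\nu_W\ne0$ and $\nu_k\ne0$.

In the coordinates $(U,W,k)$, let $a=(0,\nu_W,0)$ and $b=(0,0,\nu_k)$. Since the normal is unique, $z-\beta b\in\operatorname{int}K$ for some $\beta>0$. After shortening $a$, we have $z+sa-\beta b\in\operatorname{int}K$ for $0\le s\le1$. Define

$$\varphi(s)=\max\{\tau\mid z+sa+\tau b\in K\}>-\beta.$$

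This function is concave. The supporting inequality at $z$ gives $\varphi(0)=0$ and $\varphi(s)<0$ for $s>0$, so $\varphi$ is strictly decreasing. Thus $\gamma(s)=z+sa+\varphi(s)b$ is a boundary point of $K$, whereas

$$\bar x^k(s,t)=z+sa+\varphi(t)b\in\operatorname{int}K\qquad(0<s<t<1).\tag{5.1}$$

Let $\Xi=\{(s,t)\mid0<s<t<1\}$ carry the uniform distribution. Let the decisions in $U$ observe nothing, those in $W$ observe $s$, decision $k$ observe $t$, and all later decisions observe everything. By transitivity of $\prec$, the required inclusions hold. Continue (5.1) by centroids to a feasible rule $\bar x$, which takes its values in $\operatorname{int}C$.

For a feasible $x$, put $\hat x(r)=(x_U,x_W(r),x_k(r))$. The average of $x^k$ over the rectangle $(r-h,r)\times(r,r+h)$ lies in $K$. Lebesgue's differentiation theorem then gives $\hat x(r)\in K$ for almost every $r$.

Choose measurably an outer unit normal $\nu(r)$ to $K$ at $\gamma(r)$, and define the bounded function $q$ by

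$$q_U=\int_0^12r(1-r)\nu_U(r)\,dr,\quad q_W=s\,\nu_W(s),\quad q_k=(1-t)\nu_k(t),\quad q_j=0\ \ (j>k).$$

The densities of $s$ and $t$ are $2(1-s)$ and $2t$. Hence

$$\langle x-\bar x,q\rangle=\int_0^12r(1-r)\,\nu(r)\cdot(\hat x(r)-\gamma(r))\,dr\le0.\tag{5.2}$$

So $\bar x$ is optimal for the cost $-q\cdot x$ on $C$. As $\bar x$ is interior, a price system would have to equal $-q$. But (5.2) is strict when $x$ is a constant interior point of $C$, so $-q$ is not a price system. In particular (a) fails. $\square$

This construction uses dependent observations. Independence does not remove the obstruction. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$, and let each $\mathscr F_k$ be generated by a subset of them. Let $\mathscr E$ be a family of subsets of $\{1,\dots,N\}$ containing the singletons. A compact set with nonempty interior has *pattern* $\mathscr E$ if it has the form

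$$C=\{x\mid (x_k)_{k\in e}\in C_e\text{ for all }e\in\mathscr E\},$$

with the $C_e$ closed, convex and nonrandom. Call two decisions *adjacent* if they lie in a common $e\in\mathscr E$.

**Theorem 5.** *In this model, suppose that all $n_k\ge2$. The following are equivalent:*

(a) *$\mathrm P^*$ is solvable and $\min\mathrm P=\max\mathrm P^*$ for every $C$ with pattern $\mathscr E$ and every $f$ in the bounded case with $D\equiv C$;*

(b) *every nonempty connected set of decisions has a member whose field is contained in the fields of all the others.*

**Proof.** Assume (b), and number the decisions so that $\mathscr F_j\subsetneq\mathscr F_k$ implies $j<k$. As in vertex elimination on graphs [16], let $H$ be the connected component of $k$ within $\{k,\dots,N\}$, and let $A$ be the set of $j<k$ adjacent to a member of $H$. Each $e$ meeting $H$ lies in $H\cup A$, so the $k$th section depends only on $x_A$.

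For $j\in A$, let $l$ be a least informed member of the connected set $H\cup\{j\}$. Since $l\ge j$ and $\mathscr F_l\subset\mathscr F_j$, the numbering gives $\mathscr F_j=\mathscr F_l\subset\mathscr F_k$. Thus $C$ is nonanticipative, and Theorem 3 gives (a).

Now let (b) fail, and choose a smallest connected set $H$ with no least informed member. It has members $j,l$ whose fields are minimal within $H$ and distinct, hence incomparable. A path joining them in $H$ also has no least informed member, so $H$ is the vertex set of such a path $j=k_0,\dots,k_r=l$. The smaller connected sets $H\setminus\{l\}$ and $H\setminus\{j\}$ do have least fields, necessarily $\mathscr F_j$ and $\mathscr F_l$. Every intermediate decision therefore has the information of both endpoints.

Choose $\xi_a$ observed by $j$ but not $l$, and $\xi_b$ observed by $l$ but not $j$. We take all $n_k=2$; further coordinates can be confined to $[-1,1]$ at no cost. Define $C$ by

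$$|x_k|\le2\ \text{ for all }k,\qquad |x_{k_i}-x_{k_{i-1}}|\le2/r\quad(i=1,\dots,r).$$

With $\zeta(t)=(\cos2\pi t,\sin2\pi t)$, let $f=-\zeta(\xi_a)\cdot x_j-\zeta(\xi_b)\cdot x_l$ on $C$.

For feasible $x$, put $u(\xi_a)=\mathbf E\{x_j\mid\xi_a\}$ and $v(\xi_b)=\mathbf E\{x_l\mid\xi_b\}$. Conditioning $|x_j-x_l|\le2$ on $(\xi_a,\xi_b)$ gives $|u(s)-v(t)|\le2$ for almost all $(s,t)$. Every point of the essential range of $u$ is therefore within distance $2$ of every point of the essential range of $v$. With addition modulo $1$,

$$-I_f(x)=\int_0^1\zeta(s)\cdot\bigl(u(s)-v(s+\tfrac12)\bigr)\,ds\le2.$$

Equality is attained by the feasible rule

$$\bar x_{k_i}=(1-i/r)\,\zeta(\xi_a)+(i/r)\,\zeta(\xi_b),$$

with all other decisions zero. This rule is almost surely interior to $C$, so a price system would be the gradient $p$ of the linear cost. But $0$ is feasible and $\mathbf E\{p\cdot\bar x\}=-2\ne0$. There is thus no price system, and (a) fails. $\square$
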